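# The far field is the bottleneck of HODLR$d$D in high dimensions

Claude

*Autonomous unpublished manuscript*

### Two-sided rank and storage bounds for a class of radial kernels on uniform grids at high accuracy

**Abstract.** We study how the ranks of kernel sub-matrices and the storage of hierarchical matrices depend on the dimension $d$. We take $N=n^d$ particles on a uniform grid and an entrywise error $\delta\le 1/N$. The kernel belongs to a class of Gaussian mixtures that includes $1/r$, $\log r$, $r$ and $e^{-r}$, and $n,d$ exceed a constant depending on the kernel. Put $\lambda=\log(1/\delta)/d$. Up to factors $C^d\lambda^{O(1)}$, we determine the rank of every interaction between distinct hyper-cubes that occurs in the HODLR$d$D algorithm of Khan, Kandappan and Ambikasaran. Vertex-sharing hyper-cubes have rank $\min\{n,\lambda\}^d$, whereas the nearest far-field hyper-cubes have rank $\min\{n,\lambda\sqrt d\}^d$. To the same precision, and for $n$ a power of two, HODLR$d$D needs storage $N\min\{n,\lambda\sqrt d\}^d$. The best of all block low-rank partitions, with arbitrary clusters, needs $N\min\{\sqrt n,\lambda\}^d$.

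In particular, let $\delta=N^{-\gamma}$ with fixed $\gamma\ge1$, and let $n,d\to\infty$. Then HODLR$d$D has almost linear storage exactly when $d=o(\log N/\log\log N)$, and it needs $N^{2-o(1)}$ storage when $n\le\sqrt d$. The best partition is almost linear throughout the range $d=o(\log N)$, but not when $n$ is a fixed large number.

## 1. Introduction

Dense kernel matrices appear in particle simulations, integral equations, Gaussian process regression and kernel classification. The fast multipole method [2] and hierarchical matrices [3] handle them by cutting the matrix into blocks and compressing each block. An admissibility condition decides which pairs of clusters become blocks.

Khan, Kandappan and Ambikasaran [1] proposed such a condition for every dimension. Two hyper-cubes of a $2^d$ tree are admissible if they are at least one hyper-cube apart (the *far field*) or share only a vertex. At accuracy $\delta$, their rank bounds for these two cases are

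$$O\big(\log^d(1/\delta)\big)\qquad\text{and}\qquad O\big(\log N\,\log^d(\delta^{-1}\log N)\big).$$

The resulting algorithm, HODLR$d$D, is almost linear in each fixed dimension.

These bounds suggest that the far field is the cheaper interaction. However, the tables in [1] show a reversal. For $1/r$ at the largest sizes tested, the far-field and vertex-sharing ranks are $140$ and $225$ in three dimensions, but $982$ and $714$ in four.

**In this article, we determine how these ranks depend on $d$, and how much a different choice of blocks can save.** We work with uniform grids, the radial kernels of Section 3 and errors $\delta\le1/N$. In this setting the reversal can become extreme as $d$ grows: the vertex-sharing rank is $N^{o(1)}$ while the far-field rank is $N^{1-o(1)}$.

## 2. Existing works and novelty of this work

Weak admissibility was introduced in one dimension by Hackbusch, Khoromskij and Kriemann [3]. Upper bounds for touching boxes were obtained for the Laplace kernel in two and three dimensions [4], for general kernels [1], and for random particles [5]. Recent nested and hybrid formats [6] keep the far-field condition of [1]. Our results differ in two ways.

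- The rank bounds in these works treat $d$ as fixed. Ours are uniform in $d$.
- We prove lower bounds that match our upper bounds within factors $C^d\lambda^{O(1)}$.

Wang, Li and Darve [7] and Ryan et al. [8] control ranks in high dimensions by expansions of bounded total degree. Our upper bounds use this standard device. Trefethen [9] showed that the natural notion of degree on a hyper-cube is Euclidean degree, which can differ from total degree by a factor $\sqrt d$. The same factor appears here, in a lower bound that holds for every low-rank approximation.

Alman, Chu, Schild and Song [10] give the cost $(\log(N/\delta))^{O(d)}N^{1+o(1)}$ for the fast multipole method. They also prove $N^{2-o(1)}$ time lower bounds for $d=\Theta(\log N)$ and very small errors, which Alman and Guan [11] refine.

- Those lower bounds assume the Strong Exponential Time Hypothesis, concern worst-case particles, and apply to all algorithms.
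- Ours are unconditional, concern the uniform grid, and apply to block low-rank formats. They also give the intermediate exponents.

Our measure of storage is essentially Tyrtyshnikov's mosaic rank [12]. Bounding eigenvalues through Gaussian mixtures is a method of Narcowich and Ward [13], and the Toeplitz estimate in Lemma 3.4 follows Baxter [14]. Charging the cost of a rectangle to its entries, and splitting the coordinates into two halves, are familiar from depth-two linear circuits [15]. The main new ingredient is a rank bound for *arbitrary* pairs of subsets of a grid, proved in Sections 6.2 and 6.3.

> **Main highlights**, under the assumptions of Section 3:
>
> 1. One formula gives the ranks of far-field, vertex-sharing and hyper-surface-sharing interactions, up to factors $C^d\lambda^{O(1)}$.
> 2. We find the storage exponent of HODLR$d$D in growing dimension. Nested bases with dense coupling matrices do not lower it.
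> 3. We find the best storage exponent over all block partitions. The gap can be as large as $N^{2-o(1)}$ against $N^{1+o(1)}$.

***Outline of the article.*** Section 3 contains the notation, four lemmas and the main theorems. Section 4 proves the rank bounds. Section 5 treats HODLR$d$D, and Section 6 treats arbitrary partitions.

## 3. Preliminaries

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\#A$ is the size of a set $A$. The letter $C$ denotes an absolute constant that may change from line to line.

- **Source hyper-cube.** Let $Y=[0,\ell]^d$ with $0<\ell\le1$. Let $n\ge2$ and $h=\ell/n$. The particles are the $N=n^d$ centers of the cells of side $h$.

- **Target hyper-cube.** Let $X=Y-\ell v$, with the translated particles, where $v\in\{0,1,2,3\}^d$ is nonzero. Up to reflections, this covers all neighbors and interaction lists in HODLR$d$D. Put
$$d'=\#\{i:v_i=0\},\qquad g=\#\{i:v_i\ge2\}.$$
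If $g=0$, the hyper-cubes share a face of dimension $d'$. If $g\ge1$, they are in each other's far field. All particles lie in $h(\mathbb Z+\frac12)^d$, within distance $4\sqrt d$ of one another.

- **Kernel assumption.** Up to an overall sign, $F(x,y)=\phi(|x-y|^2)$ for $x\ne y$, where $\phi$ does not depend on $d$ and
$$\phi(s)=\phi(1)+\int_0^\infty(e^{-ts}-e^{-t})\,\omega(t)\,dt.\tag{3.1}$$
Here $\omega\ge0$ and $\int_0^1t\,\omega(t)\,dt<\infty$. For some $a,b\ge1$, we require $b^{-1}t^{-a}\le\omega(t)\le bt^a$ for all $t\ge1$.

  Split the integral at $t=1$ and use $|e^{-ts}-e^{-t}|\le t|s-1|$ on the first part. This shows that $\phi$ is analytic for $\operatorname{Re}s>0$, with
$$|\phi(s)|\le C_F\big(1+|s|+(\operatorname{Re}s)^{-a-1}\big)\tag{3.2}$$
for a constant $C_F$ depending on the kernel.

- **Accuracy assumption.** We put $\lambda=\frac1d\log\frac1\delta$ and assume
$$0<\delta\le h^d,\qquad \delta\le(he^{-d})^{C_0}.\tag{3.3}$$
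The constant $C_0\ge1000$ depends only on the kernel. It is chosen so that
$$\max\Big\{2^ab\,e^{32d}h^{-2},\ \ C_F\big(1+32d+(5/h^2)^{a+1}\big),\ \ 2^ab\,h^{-2a}\Big\}\le\delta^{-1/6}.\tag{3.4}$$
This is possible because each term is at most a fixed power of $e^d/h$. Note that $N\le1/\delta$ and $\lambda\ge\max\{1000,\log n\}$. When $\ell=1$ and $d,\log n\ge2C_0$, assumption (3.3) says only that $\delta\le1/N$.

- **Matrices and rank.** We write $K[A,B]=(F(x,y))_{x\in A,\,y\in B}$ and $G_t(S)=(e^{-t|u-u'|^2})_{u,u'\in S}$. For a real matrix $M$,
$$\operatorname{rk}_\delta M=\min\{\operatorname{rank}\tilde M:\ \|M-\tilde M\|_{\max}\le\delta\}.$$
This cannot increase on passing to a sub-matrix. It is subadditive over a partition of the columns.

- **Lattice points.** For $k\le d$,
$$\#\{j\in\mathbb Z^k:|j|\le2\sqrt d\}\le e^{4d}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^k\le(2e^4)^d.\tag{3.5}$$

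The kernel and accuracy assumptions are in force from now on.

**Lemma 3.1.** *At most one positive distance between particles gives $|F|\le\delta$.*

*Proof.* Restricting the integral for $-\phi'$ to $1\le t\le2$ gives $-\phi'(s)\ge2^{-a}b^{-1}e^{-2s}$. Squared distances are multiples of $h^2$ and are at most $16d$. By (3.4), the values of $\phi$ at two of them differ by at least $\delta^{1/6}>2\delta$. ∎

**Lemma 3.2.** *Let $A,B$ be sets of particles at distance at least $\Delta>0$. If $B$ is covered by $J$ hyper-cubes of side $\Delta/\sqrt d$, then $\operatorname{rk}_\delta K[A,B]\le J(88\lambda)^d$.*

*Proof.* Divide $B$ into at most $8^dJ$ groups of diameter at most $\Delta/8$. Fix a particle $y_0$ in one group. For $y=y_0+u$ in that group and $x\in A$, put
$$\psi(\zeta)=\phi\big(|x-y_0|^2-2\zeta\,(x-y_0)\cdot u+\zeta^2|u|^2\big).$$
Then $\psi(1)=F(x,y)$ and $|u|\le|x-y_0|/8$.

For $|\zeta|\le e$, the argument of $\phi$ differs from $|x-y_0|^2$ by at most $(e/4+e^2/64)|x-y_0|^2<\frac45|x-y_0|^2$. Its real part is therefore at least $h^2/5$, and its modulus is at most $32d$. By (3.2) and (3.4), $|\psi|\le1/\delta$ on this disc.

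By Cauchy's estimate, the Taylor polynomial of $\psi$ of degree $p=\lceil2\lambda d\rceil$ has error at most $\delta^{-1}e^{-p}\le\delta$ at $\zeta=1$. Its value there is a polynomial in $u$ of total degree at most $p$, with coefficients depending on $x$. The group thus contributes rank at most
$$\binom{p+d}{d}\le\big(e(2\lambda+2)\big)^d\le(11\lambda)^d.\qquad∎$$

**Lemma 3.3.** *Suppose that $S\subset B$ and $S+w\subset A$, where $w\neq0$, $1\le\#S\le1/\delta$, and $w\cdot u$ is constant for $u\in S$. Suppose that, for some $\tau\in[1,h^{-2}]$,*
$$e^{-t|w|^2}G_t(S)\succeq\delta^{1/6}I\qquad(\tau\le t\le2\tau).$$
*If $K[A,B]$ has an entry of modulus greater than $\delta$, then $\operatorname{rk}_\delta K[A,B]\ge\#S/3$.*

*Proof.* Since $w\perp u-u'$ for $u,u'\in S$, the sub-matrix $M=K[S+w,S]$ has entries $\phi(|w|^2+|u-u'|^2)$. If the entries of $q\in\mathbb R^S$ sum to zero, then (3.1) and (3.4) give
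$$q^TMq=\int_0^\infty e^{-t|w|^2}\,q^TG_t(S)q\;\omega(t)\,dt\ \ge\ \delta^{1/6}b^{-1}(2\tau)^{-a}|q|^2\ \ge\ \delta^{1/3}|q|^2.$$
Here we used $G_t(S)\succeq0$ for $t$ outside $[\tau,2\tau]$.

Let $k=\operatorname{rk}_\delta K[A,B]$. Choose $\tilde M$ of rank at most $k$ with $\|M-\tilde M\|_{\max}\le\delta$. Suppose that $2k+2\le\#S$. Then the vectors of $\ker\tilde M$ with zero sum form a space of dimension at least $\#S/2$. On this space, $|(M-\tilde M)q|\ge\delta^{1/3}|q|$. Hence
$$\tfrac12\,\#S\,\delta^{2/3}\le\|M-\tilde M\|_F^2\le(\#S)^2\delta^2\le\#S\,\delta,$$
which is false because $\delta<1/8$. So $\#S\le2k+1$. The last hypothesis gives $k\ge1$, and therefore $\#S\le3k$. ∎

**Lemma 3.4.** *Let $S$ be a finite subset of a translate of $\sigma\mathbb Z^d$. If $\mu\ge1$ and $1/\mu\le t\sigma^2\le2/\mu$, then $G_t(S)\succeq e^{-3\mu d}I$.*

*Proof.* Put $\nu=1/(t\sigma^2)\in[\mu/2,\mu]$. For $|\xi|\le\pi$, Poisson summation gives
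$$\sum_{j\in\mathbb Z}e^{-j^2/\nu}e^{ij\xi}=\sqrt{\pi\nu}\sum_{k\in\mathbb Z}e^{-\nu(\xi+2\pi k)^2/4}\ge\sqrt{\pi\nu}\,e^{-\pi^2\nu/4}\ge e^{-3\mu}.$$
Every finite Toeplitz matrix with this symbol has all its eigenvalues at least $e^{-3\mu}$. The matrix $G_t(S)$ is a principal sub-matrix of a Kronecker product of $d$ such matrices. ∎

For statements about storage, we take $\ell=1$ and let $n\ge8$ be a power of two. Let $\Omega$ be the grid in $[0,1]^d$. The diagonal of $K[\Omega,\Omega]$ is set to an arbitrary constant.

**Definition 3.5 (Storage).** A *block partition* $\mathcal P$ is a partition of $\Omega\times\Omega$ into products $A\times B$ of arbitrary subsets. Its storage is
$$\mathcal S(\mathcal P)=\sum_{A\times B\in\mathcal P}(\#A+\#B)\operatorname{rk}_\delta K[A,B].$$
We write $\mathcal S_{\rm opt}$ for the minimum over all block partitions. Allowing blocks to be stored densely lowers the storage by at most a factor of two.

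**Definition 3.6 (HODLR$d$D partition).** Take the $2^d$ tree of depth $\kappa\le\log_2n$ and start from the pair (root, root). A pair becomes a block if it is at the leaf level or is *admissible*, meaning that its two closed hyper-cubes meet in at most a vertex. Otherwise it is replaced by all pairs of children. We write $\mathcal S_H$ for the least storage over all $\kappa$.

> ### Main theorems
>
> Assume the kernel assumption and (3.3).
>
> **Theorem 3.7 (Ranks).** *Let $K$ be the interaction matrix of $X$ and $Y$. With $\sqrt{d/0}=\infty$, put*
> $$\mathcal R=\min\{n,\lambda\}^{\,d-d'}\ \min\big\{n,\lambda\sqrt{d/g}\big\}^{\,d'}.$$
> *Then $C^{-d}\lambda^{-2}\,\mathcal R\le\operatorname{rk}_\delta K\le C^d\lambda\,\mathcal R$.*
>
> **Theorem 3.8 (HODLR$d$D).** *If $\ell=1$ and $n\ge8$ is a power of two, then*
> $$C^{-d}\lambda^{-2}\le\frac{\mathcal S_H}{N\min\{n,\lambda\sqrt d\}^d}\le C^d\lambda^2.$$
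>
> **Theorem 3.9 (All block partitions).** *If $\ell=1$ and $n\ge8$ is a power of two, then*
> $$C^{-d}\lambda^{-2}\le\frac{\mathcal S_{\rm opt}}{N\min\{\sqrt n,\lambda\}^d}\le C^d\lambda^5.$$

**Corollary 3.10.** *Fix a kernel satisfying the kernel assumption, and fix $\gamma\ge1$. Let $\ell=1$ and $\delta=N^{-\gamma}$, let $n$ be a power of two, and let $d\to\infty$. Put $\theta=\min\{1,\frac{\log d}{2\log n}\}$.*

1. *If $n\to\infty$, the vertex-sharing rank is $N^{o(1)}$, the far-field rank for $v=(2,0,\dots,0)$ is $N^{\theta+o(1)}$, and $\mathcal S_H=N^{1+\theta+o(1)}$. Thus $\mathcal S_H=N^{1+o(1)}$ if and only if $d=o(\log N/\log\log N)$, and $\mathcal S_H=N^{2-o(1)}$ if $n\le\sqrt d$.*
2. *If $n\to\infty$, that is, if $d=o(\log N)$, then $\mathcal S_{\rm opt}=N^{1+(1+o(1))\log\log n/\log n}$.*
3. *If $n$ is fixed and large enough, there is $c>0$ such that $\mathcal S_{\rm opt}\ge N^{1+c}$ for all large $d$.*

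The following kernels satisfy the kernel assumption, with $r=|x-y|$. They include five of the eight test kernels of [1]. The three oscillatory ones are not covered.

| Kernel | $\omega(t)$, up to a positive factor |
|---|---|
| $r^{-\alpha}$, $\alpha>0$ | $t^{\alpha/2-1}$ |
| $-\log r$ | $t^{-1}$ |
| $-r$ | $t^{-3/2}$ |
| Matérn of order $\nu>0$, including $e^{-r}$ | $t^{-\nu-1}e^{-1/(4t)}$ |
| $(1+r)^{-1/2}$ | $t^{-3/2}\int_0^\infty u^{1/2}e^{-u-u^2/(4t)}\,du$ |

**Remark 3.11.** The ranks in [1] use a relative tolerance $\epsilon$, in either the max norm or the spectral norm. In Theorem 3.7 we have $\delta<\|K\|_{\max}\le1/\delta$ and $N\le1/\delta$. For $\epsilon=\delta^3$, both relative ranks therefore lie between $\operatorname{rk}_\delta K$ and $\operatorname{rk}_{\delta^5}K$. Hence Theorem 3.7 holds for them too.

**Remark 3.12.** Some accuracy assumption is necessary. For $e^{-r}$, the whole matrix is a Gram matrix of unit vectors. The Johnson–Lindenstrauss lemma then gives $\operatorname{rk}_\delta=O(\delta^{-2}\log N)$; compare [16]. So the conclusion $\mathcal S_H=N^{2-o(1)}$ fails for $\gamma<1/2$.

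## 4. Rank growth of all the interactions as $d$ grows

In this section we prove Theorem 3.7.

### 4.1. Upper bound

If $n\le\lambda$, then $\mathcal R=N$ and there is nothing to prove. Assume that $\lambda<n$.

For $y\in Y$, let $y''$ collect the coordinates with $v_i\ne0$. A target satisfies $x_i\le0$ when $v_i\ge1$, and $x_i\le-\ell$ when $v_i\ge2$. Hence
$$|x-y|\ge\max\{|y''|,\ \ell\sqrt g\}.\tag{4.1}$$
Put
$$\Delta_0=\max\{\lambda h\sqrt d,\ \ell\sqrt g\},\qquad J=(\ell\sqrt d/\Delta_0)^{d'}.$$
Then $h\sqrt d\le\Delta_0\le\ell\sqrt d$ and $\lambda^dJ=\mathcal R$.

For every $\Delta\ge\Delta_0$, the set $\{y\in Y:|y''|<2\Delta\}$ is covered by $C^dJ$ hyper-cubes of side $\Delta/\sqrt d$. Indeed, each coordinate with $v_i=0$ needs at most $2\ell\sqrt d/\Delta_0$ intervals. In the other coordinates, the integer vector $\lfloor y''\sqrt d/\Delta\rfloor$ has norm at most $2\sqrt d$, so (3.5) applies.

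Divide the sources into the *core* $|y''|<\Delta_0$ and the *shells* $2^j\Delta_0\le|y''|<2^{j+1}\Delta_0$ for $j\ge0$. At most $1+\log_2n\le2\lambda$ shells are nonempty. By (4.1) and Lemma 3.2 with $\Delta=2^j\Delta_0$, each contributes rank at most $C^d\mathcal R$.

If $\Delta_0=\ell\sqrt g$, the same argument with $\Delta=\Delta_0$ applies to the core. Otherwise the core is covered by $C^dJ$ hyper-cubes of side $\lambda h$. It then contains at most $C^dJ(\lambda+1)^d$ sources, and we keep their columns exactly. The total rank is at most $C^d\lambda\mathcal R$. ∎

### 4.2. Lower bound

We choose a sub-grid of the sources and a translation that carries it into the targets. Put
$$\mu=\min\{n,\lfloor\lambda/500\rfloor\},\qquad \rho=\max\Big\{1,\Big\lfloor\frac n\mu\sqrt{g/d}\Big\rfloor\Big\},\qquad\sigma=\rho h.$$
Then $\mu\rho\le n$ and $\rho\ge\frac{n}{2\mu}\sqrt{g/d}$. Consequently,
$$\mu\sigma\le\ell,\qquad \ell\sqrt g\le2\mu\sigma\sqrt d.\tag{4.2}$$

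Let $\Sigma$ consist of the sources with coordinates $u_i=h/2+\sigma j_i$, where the integers $j_i$ satisfy
$$0\le j_i<\mu\quad\text{if }v_i\ne0,\qquad 0\le j_i<\lfloor n/\rho\rfloor\quad\text{if }v_i=0.$$
We have $\lfloor n/\rho\rfloor\ge\frac12\min\{n,\mu\sqrt{d/g}\}$, and either $\mu=n$ or $\mu\ge\lambda/1000$. Hence $\#\Sigma\ge C^{-d}\mathcal R$.

Define $w\ne0$ by
$$w_i=0\ \text{ if }v_i=0,\qquad w_i=-\mu\sigma\ \text{ if }v_i=1,\qquad w_i=-v_i\ell\ \text{ if }v_i\ge2.$$
By (4.2), $\Sigma+w$ consists of targets, and
$$|w|^2\le d\mu^2\sigma^2+9g\ell^2\le37d\mu^2\sigma^2.$$

On $\Sigma$, the value of $w\cdot u$ is determined by the two integers $\sum_{v_i=1}j_i$ and $\sum_{v_i\ge2}v_ij_i$. These take at most $d\mu$ and $3d\mu$ values. So $w\cdot u$ is constant on a set $S\subset\Sigma$ with $\#S\ge\#\Sigma/(3d^2\mu^2)$.

Take $\tau=1/(\mu\sigma^2)$, which lies in $[1,h^{-2}]$. For $\tau\le t\le2\tau$, Lemma 3.4 gives
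$$e^{-t|w|^2}G_t(S)\succeq e^{-74\mu d}e^{-3\mu d}I\succeq e^{-\lambda d/6}I=\delta^{1/6}I.$$
Since $n\ge2$, at least two distances occur between sources and targets. By Lemma 3.1, $K$ has an entry of modulus greater than $\delta$. Lemma 3.3 now gives
$$\operatorname{rk}_\delta K\ge\frac{\#\Sigma}{9d^2\mu^2}\ge C^{-d}\lambda^{-2}\mathcal R.\qquad∎$$

### 4.3. Specific results for the three kinds of interaction

Write $L=\log(1/\delta)$ and suppose that $n\ge L/\sqrt d$. Theorem 3.7 gives the following values.

| Interaction | Bound in [1], for fixed $d$ | $\mathcal R$ |
|---|---|---|
| Far field, $v=(2,0,\dots,0)$ | $O(L^d)$ | $(L/d)\,(L/\sqrt d)^{d-1}$ |
| Vertex-sharing | $O(\log N\log^d(\delta^{-1}\log N))$ | $(L/d)^d$ |
| Sharing a face of dimension $d'\ge1$ | $O(N^{d'/d}\log^{d-d'}(N/\delta))$ | $N^{d'/d}(L/d)^{d-d'}$ |

**Remark 4.1.** The far-field value exceeds the vertex-sharing value by the factor $d^{(d-1)/2}$. The expensive coordinates are those in which the hyper-cubes overlap, and vertex-sharing hyper-cubes have none. The constant $C$ is too large for the theorem to predict that the reversal already occurs at $d=4$.

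## 5. HODLR$d$D: the cost of its admissibility condition

Put $m_*=\min\{n,\lambda\sqrt d\}$. Every level of the tree has the same spacing $h$, so (3.3) holds at every level.

*Proof of Theorem 3.8.* Consider the level-two hyper-cubes $Y=[0,\frac14]^d$ and $X=Y+(\frac12,0,\dots,0)$. They are admissible, so their interaction lies inside a single block, whatever the depth. For this pair, $d'=d-1$, $g=1$ and
$$\mathcal R=\min\{n/4,\lambda\}\min\{n/4,\lambda\sqrt d\}^{d-1}\ge4^{-d}d^{-1/2}m_*^d.$$
The block has at least $4^{-d}N$ columns. Theorem 3.7 gives the lower bound.

For the upper bound, take $\kappa=\log_2n\le2\lambda$. At each level, a hyper-cube is the source of at most $6^d$ blocks. Leaf blocks have size $1\times1$. Every other block has $g\ge1$ or $d'=0$, and hence $\mathcal R\le m_*^d$. Each level therefore needs storage at most $C^d\lambda Nm_*^d$. ∎

The lower bound applies to any partition from the $2^d$ tree that never subdivides a far-field pair. This includes the $\mathcal H$-matrix used for comparison in [1].

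The implementation in [1] saves memory by keeping only pivots and a square core for each compressed block. Nested formats keep shared bases and one coupling matrix per block. In both cases the stored matrix has at least $(\operatorname{rk}_\delta)^2$ entries. The next result shows that these savings do not change the exponent.

**Proposition 5.1.** *In the HODLR$d$D partition of any depth, charge only $(\operatorname{rk}_\delta K[A,B])^2$ for each admissible block and $\#A\,\#B$ for each remaining block. The total is at least $C^{-d}\lambda^{-4}Nm_*^d$.*

*Proof.* Let $n_*$ be the largest power of two not exceeding $\min\{n/4,\lambda\sqrt d\}$. Then $n_*\ge\max\{2,m_*/8\}$. If the leaves have more than $n_*$ particles per side, the diagonal blocks alone cost at least $Nn_*^d$.

Otherwise, consider the level with $n_*$ particles per side. It has at least four hyper-cubes in each row. So each of its $N/n_*^d$ hyper-cubes has a partner at offset $(\pm2,0,\dots,0)$. All ancestors of such a pair coincide or share a face of dimension $d-1$, so the pair is a block. By Theorem 3.7, its rank is at least $C^{-d}\lambda^{-2}n_*^d$. Summing the squares proves the claim. ∎

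## 6. The best block partition in high dimensions

In this section we prove Theorem 3.9 and Corollary 3.10.

### 6.1. Two constructions

**Euclidean separation.** This is a form of the standard admissibility condition. Use the tree of depth $\log_2n$, and call two hyper-cubes admissible when their integer offset $v$ satisfies $|v|\ge2\sqrt d$. Their distance is then at least their diameter. Lemma 3.2 with $J=1$ bounds their rank by $(88\lambda)^d$.

By (3.5), each hyper-cube has at most $(2e^4)^d$ inadmissible partners. Each of its children is thus the source of at most $(4e^4)^d$ blocks. Summing over at most $2\lambda$ levels gives
$$\mathcal S_{\rm opt}\le C^d\lambda^{d+1}N.$$
This is the required upper bound when $\lambda\le\sqrt n$.

**Orthogonal clusters.** Split the coordinates as $x=(x^{(1)},x^{(2)})$, into parts of lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For $z\in\Omega$, put
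$$A_z=\{x\in\Omega:x^{(1)}=z^{(1)}\},\qquad B_z=\{y\in\Omega:y^{(2)}=z^{(2)}\}.$$
The $N$ products $A_z\times B_z$ partition $\Omega\times\Omega$. On each of them, $|x-y|^2=|x-z|^2+|z-y|^2$. A row of the block depends only on $|x-z|^2$, so the block has exact rank at most $dn^2$. If $\sqrt n<\lambda$, it follows that
$$\mathcal S_{\rm opt}\le N\cdot dn^2\cdot2n^{(d+1)/2}\le2d\lambda^5Nn^{d/2}.$$
This completes the upper bound in Theorem 3.9.

### 6.2. Well-conditioned subsets of arbitrary sets

The second construction shows that a block with $N$ entries can have very small rank. To show that much larger blocks cannot, we need to control Gaussian matrices on arbitrary subsets of a grid. Let $I_m=\{0,\frac1m,\dots,\frac{m-1}m\}$.

**Lemma 6.1.** *Let $m$ be a positive integer and $\mu=\sqrt m$. Every nonempty $S\subset I_m^d$ has a subset $S'$ such that*
$$\#S'\ge2^{-d}\sqrt{\#S}\qquad\text{and}\qquad G_t(S')\succeq e^{-11\mu d}I\quad\text{for all }t\ge\mu.$$

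*Proof.* Call $T\subset I_m$ *stable* if $\#T\le\mu+1$ and
$$\prod_{s'\in T\setminus\{s\}}\Big(1+\frac1{|s-s'|}\Big)\le e^{5\mu}\qquad\text{for every }s\in T.$$
For $1\le k\le m$, put $j_k=\min\{k,\lceil(km)^{1/4}\rceil\}$.

*Step 1: every set of $k$ points of $I_m$ contains a stable set of size $j_k$.* Write $j=j_k$ and $\xi=k/m$, so that $j-1\le\mu\xi^{1/4}\le\mu$. List the $k$ points in increasing order and choose $j$ of them, at steps of $\lfloor k/j\rfloor$. Consecutive chosen points are at least $\xi/(2j)$ apart.

Each factor in the product is at most $2/|s-s'|$. If $s$ has $i$ chosen points on its left, the product is therefore at most
$$\frac{(4j/\xi)^{j-1}}{i!\,(j-1-i)!}\le\frac{(8j/\xi)^{j-1}}{(j-1)!}\le\Big(\frac{8e}\xi\Big)^{j-1}.$$
Its logarithm is at most $\mu\,\xi^{1/4}\log(8e/\xi)\le\mu(\log(8e)+4/e)<5\mu$.

*Step 2: for every nonzero $f:I_m\to[0,\infty)$, the support of $f$ contains a stable set $T$ with*
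$$\sum_{s\in T}f(s)\ge\frac12\Big(\sum_{s\in I_m}f(s)^2\Big)^{1/2}.\tag{6.1}$$
Let $f_1\ge\dots\ge f_m$ be the values of $f$, and let $H=\max_kj_kf_k>0$. Then
$$\sum_{k=1}^mf_k^2\le H^2\sum_{k=1}^m\Big(\frac1{k^2}+\frac1{\sqrt{km}}\Big)\le4H^2.$$
Take a maximizing $k$ and apply Step 1 to the $k$ points with the largest values. The resulting set has total weight at least $H$, which proves (6.1).

*Step 3: selection of $S'$.* We claim that there is $S'\subset S$ with $\#S'\ge2^{-d}\sqrt{\#S}$ and the following property. For each $u\in S'$ there are stable sets $T_1\ni u_1,\dots,T_d\ni u_d$ such that every other $u'\in S'$ has $u'_i\in T_i\setminus\{u_i\}$ for some $i$.

We use induction on $d$, the case $d=0$ being trivial. Let $S_s\subset I_m^{d-1}$ be the slice of $S$ with first coordinate $s$. Apply Step 2 to $f(s)=\sqrt{\#S_s}$ to obtain $T$. Apply the induction hypothesis to each $S_s$ with $s\in T$, and put $S'=\bigcup_{s\in T}\{s\}\times S_s'$. By (6.1),
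$$\#S'\ge2^{-(d-1)}\sum_{s\in T}\sqrt{\#S_s}\ge2^{-d}\sqrt{\#S}.$$
For $u\in S'$, take $T_1=T$ and take $T_2,\dots,T_d$ from the slice containing $u$. Points in other slices are handled by $i=1$, and points in the same slice by induction.

*Step 4: the eigenvalue bound.* Fix $u\in S'$ and define
$$p(z)=\prod_{i=1}^d\ \prod_{s\in T_i\setminus\{u_i\}}\Big(1+\frac{z_i}{u_i-s}\Big)=\sum_\beta p_\beta z^\beta.$$
Then $p(0)=1$, and $p(u'-u)=0$ for every other $u'\in S'$. By stability, $p$ has degree at most $\mu$ in each variable, and $\sum_\beta|p_\beta|\le e^{5\mu d}$.

For $q\in\mathbb R^{S'}$, put
$$Q_\beta=\sum_{u'\in S'}q_{u'}\,e^{-t|u'-u|^2}(u'-u)^\beta.$$
The interpolation property of $p$ and the power series of $e^{2t(u'-u)\cdot(u''-u)}$ give
$$q_u=\sum_\beta p_\beta Q_\beta,\qquad q^TG_t(S')q=\sum_\beta\Big(\prod_{i=1}^d\frac{(2t)^{\beta_i}}{\beta_i!}\Big)Q_\beta^2.$$
If all $\beta_i\le\mu\le t$, the coefficient of $Q_\beta^2$ is at least one. Hence $q_u^2\le e^{10\mu d}\,q^TG_t(S')q$. Summing over $u$ and using $\#S'\le\mu^{2d}\le e^{\mu d}$ completes the proof. ∎

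### 6.3. Lower bound for every partition

Let $m$ be the largest power of two not exceeding $\min\{n,(\lambda/80)^2\}$, and put $\mu=\sqrt m$. Then
$$m\ge8,\qquad \tfrac1{120}\min\{\sqrt n,\lambda\}\le\mu\le\lambda/80.$$
The grid $\Omega$ is a disjoint union of $N/m^d$ translates of $I_m^d$. Fix one such translate $\Gamma$.

Call a pair $(x,y)\in\Gamma\times\Gamma$ *good* if $x\ne y$ and $|F(x,y)|>\delta$. Given $x$ and all but one coordinate of $y$, at most two choices of $y$ produce a prescribed distance. By Lemma 3.1, the fraction of pairs that are not good is at most $m^{-d}+2/m\le\frac12$.

**Lemma 6.2.** *Let $A,B\subset\Gamma$, and suppose that $A\times B$ contains $Z$ good pairs. Then*
$$\operatorname{rk}_\delta K[A,B]\ge C^{-d}\,m^{-1-d/2}\sqrt Z.$$

*Proof.* We may assume that $Z\ge1$. The difference $w=x-y$ takes fewer than $(2m)^d$ values. For fixed $w$, the values of $w\cdot y$ on $\Gamma$ differ by multiples of $m^{-2}$ and lie in an interval of length less than $d$. So there are at most $dm^2$ of them.

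By the pigeonhole principle, there are $w\ne0$ and $S\subset B$ such that $S+w\subset A$, the product $w\cdot u$ is constant on $S$, and
$$\#S\ge\frac Z{dm^2(2m)^d}.$$
Take $S'\subset S$ from Lemma 6.1, after translating $\Gamma$ to $I_m^d$. Since $|w|^2\le d$, for $\mu\le t\le2\mu$ we have
$$e^{-t|w|^2}G_t(S')\succeq e^{-13\mu d}I\succeq\delta^{1/6}I.$$
Lemma 3.3 with $\tau=\mu$ gives $\operatorname{rk}_\delta K[A,B]\ge\#S'/3\ge2^{-d}\sqrt{\#S}/3$. ∎

*Proof of the lower bound in Theorem 3.9.* Let $A\times B$ be a block of an arbitrary partition $\mathcal P$. Let $Z$ be the number of good pairs of $\Gamma\times\Gamma$ in this block. By the inequality of arithmetic and geometric means, $\#(A\cap\Gamma)+\#(B\cap\Gamma)\ge2\sqrt Z$. Applying Lemma 6.2 to the sub-matrix on $\Gamma$ gives
$$\big(\#(A\cap\Gamma)+\#(B\cap\Gamma)\big)\operatorname{rk}_\delta K[A,B]\ge C^{-d}m^{-1-d/2}Z.$$

For each $\Gamma$, the numbers $Z$ add up to at least $m^{2d}/2$ over the blocks. Now sum over all blocks and all translates $\Gamma$. The left sides add up to exactly $\mathcal S(\mathcal P)$. Therefore
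$$\mathcal S(\mathcal P)\ge C^{-d}\,\frac N{m^d}\,m^{3d/2-1}=C^{-d}N\mu^{d-2}.$$
The bounds on $\mu$ give $\mathcal S(\mathcal P)\ge C^{-d}\lambda^{-2}N\min\{\sqrt n,\lambda\}^d$. ∎

### 6.4. Thresholds for the dimension

*Proof of Corollary 3.10.* Here $\lambda=\gamma\log n$ and $\log N=d\log n$. Assumption (3.3) holds once $n$ and $d$ are large. The factors by which the main theorems are uncertain have logarithm $O(d+\log\lambda)$.

Suppose that $n\to\infty$. Then $\log\lambda=o(\log n)$ and
$$\log\min\{n,\lambda\sqrt d\}=\theta\log n+O(\log\lambda).$$
Theorems 3.7 and 3.8 give the three exponents in part 1. Moreover, $\theta\to0$ exactly when $d\log d=o(\log N)$, which is equivalent to $d=o(\log N/\log\log N)$.

Eventually $\lambda\le\sqrt n$, so Theorem 3.9 gives
$$\log(\mathcal S_{\rm opt}/N)=d\log\lambda+O(d+\log\lambda)=(1+o(1))\,d\log\log n.$$
This proves part 2.

For part 3, fix $n$ so large that $\log n\ge2C_0$ and $\min\{\sqrt n,\lambda\}\ge2C$. For large $d$, Theorem 3.9 gives $\mathcal S_{\rm opt}\ge\lambda^{-2}2^dN$, and $2^d=N^{1/\log_2n}$. ∎

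## 7. Conclusion

For the kernels (3.1), on uniform grids and under the accuracy assumption (3.3), we have determined the interaction ranks, the storage of HODLR$d$D and the optimal block low-rank storage, each up to factors $C^d\lambda^{O(1)}$. Vertex-sharing blocks remain cheap as the dimension grows. The cost of HODLR$d$D comes from accepting hyper-cubes that are separated in only a few coordinates. At accuracy $N^{-\gamma}$ with $\gamma\ge1$, Euclidean separation extends the almost linear range from $d=o(\log N/\log\log N)$ to $d=o(\log N)$. For $n$ above a constant, no choice of blocks extends it further.

These results are consistent with the fixed-dimension bounds of [1]. The lower bounds concern block low-rank formats, and do not apply to methods such as the fast Fourier transform. Oscillatory kernels, scattered particles and the exact constants in the bases remain open.
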